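# The Elicitation Cost of Justified Representation with Argumentative Ballots

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-winner voting with argumentative ballots (Arisaka and Ono 2026), each of $n$ voters holds an attack graph on $m$ candidates, so a ballot has $m^2$ bits. We ask how many bits a voter must send if voters can be questioned for $r$ rounds. *First*, Arisaka and Ono's guarantees, for ArgJR and for robust cohesion, need only one round and $m$ bits. *Second*, no weaker cohesion requirement comes at a comparable cost. Fix $\varepsilon>0$, let $n$ and $m$ be sufficiently large, and let $r\le m^{1-\varepsilon}$. If robust cohesion is relaxed at any one level $l\ge2$, then selecting $2l$ winners that provide ArgPJR requires, in the worst case,
$$\Omega\big(m^2\cdot\min\{1,\;2^{(1-\varepsilon)n}/r\}\big)$$
bits from some voter. This holds for randomised protocols that are promised that a solution exists. *Third*, the same bound holds for verifying ArgJR. *Fourth*, for $r\le m$, a deterministic protocol solves both problems with $O(m^2\min\{1,2^n\log(2r)/r\})$ bits per voter. Thus, when there are enough candidates, interaction begins to save more than a constant factor at $2^{(1\pm o(1))n}$ rounds.

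## 1 Introduction

An expressive ballot is useful only if its content can be collected. An approval ballot on $m$ candidates takes $m$ bits, and approval ballots are enough to guarantee extended justified representation (Aziz et al. 2017).

Arisaka and Ono (2026) propose *argumentative ballots*. Each voter draws attacks between candidates, and a group approves the grounded extension of the union of its members' graphs. Consider two voters.

| Alice's ballot | Bob's ballot |
|---|---|
| $c_1\to c_2,\quad c_3\to c_4$ | $c_2\to c_3,\quad c_4\to c_5$ |

Together they approve $c_1$, $c_3$ and $c_5$. If Alice replaces $c_3\to c_4$ by $c_5\to c_4$, her own approvals stay the same, but the pair stops approving $c_5$. The chair of the election therefore has to ask about the arrows.

Arisaka and Ono define representation axioms for this model, with a parameter $h$ that says how cohesive a group must be to have a claim. They show that ArgJR can always be provided, and that the stronger axioms can always be provided for the most restrictive, *robust* $h$. They leave elicitation to future work.

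For their *permissive* $h$, the stronger axioms may be unsatisfiable. The natural improvement is then to provide them whenever possible. One may hope to do this without collecting whole ballots, by asking follow-up questions about the attacks that turn out to matter. We show that, in the worst case, this takes a number of rounds that is exponential in the number of voters or nearly linear in the number of candidates.

Section 2 fixes notation. Our contributions are the following.

1. We formalise elicitation for this model (**Section 3.1**) and observe that both of Arisaka and Ono's guarantees can be met from individual approval sets (**Section 3.2**).
2. For $r\le m$, we determine the approvals of all groups in $r$ rounds with $O(2^n(m^2/r)\log 2r)$ bits per voter (**Section 3.3**).
3. For large $n,m$ and $r\le m^{1-\varepsilon}$, we prove a lower bound of $\Omega(m^2\min\{1,2^{(1-\varepsilon)n}/r\})$. It holds for selection whenever $h$ is not robust at some level $l\ge2$, and for verification with every $h$ (**Section 4.1**).
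4. For unlimited rounds and large $n,m$, we show that the same problems cost $m\cdot\min\{2^n,m\}$ bits, up to factors polylogarithmic in $m$ (**Section 4.2**).

The main technical point is the factor exponential in $n$. There are exponentially many groups, but they all use the same candidates. We make them run independent sequential computations on those candidates, and use a Ruzsa–Szemerédi graph to keep the computations from interfering (**Section 4.3**).

### Related work

*Elicitation in voting.* Conitzer and Sandholm (2005) study the communication complexity of single-winner rules. Halpern et al. (2023) study justified representation when voters answer only a few approval queries. In both settings a group has no preferences beyond those of its members.

*Distributed argumentation.* Baroni and Giacomin (2002) compute the status of arguments by a distributed algorithm. Bonzon and Maudet (2011) compare the outcome of a multiparty debate with that of merging the agents' frameworks. We know of no earlier communication bounds for argumentative ballots. Arisaka and Ono prove that verification is coNP-hard. Our bounds apply even to a chair with unlimited computing power.

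*Rounds versus communication.* The closest lower bounds come from *hidden pointer chasing* (Assadi, Chen and Khanna 2019; Assadi et al. 2024), from which we take the idea of hiding each pointer behind a two-party problem. Those papers treat the lexicographically first maximal independent set, which is the grounded extension of a graph whose edges point forwards in a known order. They give bounds of order $m^2/r^2$, up to logarithms, for a constant number of parties. No construction with a known order can give our bound (Proposition 2).

*Tools.* We use blockwise density and density-restoring partitions from the lifting literature (Göös et al. 2016; Göös, Pitassi and Watson 2017; Chattopadhyay et al. 2021). Mao, Yang and Zhang (2025) apply such partitions to ordinary pointer chasing. Using induced matchings to place many instances in one graph is a known idea in streaming lower bounds (Goel, Kapralov and Khanna 2012; Assadi and Raz 2020).

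## 2 Technical Preliminaries

Logarithms are binary, and $[K]=\{1,\dots,K\}$.

**Grounded acceptance.** In an attack graph $(C,R)$, a set $A$ *defends* $c$ if every attacker of $c$ is attacked by a member of $A$. The *grounded extension* is the least fixpoint of $A\mapsto\{c: A\text{ defends }c\}$ (Dung 1995). It is reached by iteration from $\emptyset$, it contains no self-attacker, and it lies inside every set that contains all it defends. Its members are *accepted*, and the candidates they attack are *defeated*.

**Argumentative ballots and justified representation.** The definitions are those of Arisaka and Ono. There are $n$ voters $V$, $m$ candidates $C$ and $k$ seats. Voter $v$ holds a ballot $R_v\subseteq C\times C$. A *group* is a non-empty set $S\subseteq V$. It *approves* the grounded extension $B^\forall_S$ of $(C,\bigcup_{v\in S}R_v)$, and it is *$l$-eligible* if $|B^\forall_S|\ge l$.

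We call a group an *$l$-witness* if it is $l$-eligible and has at least $2^{ln/k}-1$ subgroups that are $l$-eligible. An $l$-witness has at least $ln/k$ members. A group is *$(l,i,j)$-cohesive* if

- it contains an $l$-witness,
- its $l$-eligible subgroups approve at least $i$ common candidates, and
- each of its subgroups approves at least $j$ candidates.

Let $h(l)=(h_1(l),h_2(l))$ with $0\le h_1(l),h_2(l)\le l$. A size-$k$ winner set $W$ *provides* an axiom with respect to $h$ if the following holds for every $l\ge1$ and every $(l,h_1(l),h_2(l))$-cohesive group $S$.

- **ArgPJR:** at least $l$ winners are each approved by some $l$-eligible subgroup of $S$.
- **ArgEJR:** for some $v\in S$, the same holds using only subgroups that contain $v$.
- **ArgEJR-Spot:** a single subgroup of $S$ approves at least $l$ winners.

**ArgJR** is the case $l=1$ of ArgPJR. ArgEJR-Spot implies ArgEJR, which implies ArgPJR, which implies ArgJR. The *permissive* $h$ has $h(l)=(0,0)$ for all $l$, and the *robust* $h$ has $h(l)=(l,l)$ for all $l$.

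**Known results.** A matching is *induced* if no other edge joins two of its vertices.

**Fact 1 (Aziz et al. 2017).** For any approval sets $(A_v)_{v\in V}$ there is a size-$k$ set $W$ with the following property. For every $l\ge1$, each group $S$ with $|S|\ge ln/k$ and $|\bigcap_{v\in S}A_v|\ge l$ has a member $v$ with $|A_v\cap W|\ge l$.

**Fact 2 (Alon, Moitra and Sudakov 2013).** There are graphs on $J$ vertices with $(1-o(1))\binom J2$ edges that are edge-disjoint unions of induced matchings of a common size $J^{1-o(1)}$.

**Fact 3 (Beneš networks; Waksman 1968).** For $M$ a power of two, there is an acyclic arrangement of $O(M\log M)$ two-input, two-output switches that realises every permutation of $M$ wires by setting each switch straight or crossed.

**Fact 4 (Razborov 1992).** There is $c_0>0$ such that deciding, with error at most $1/3$, whether two subsets of $[N]$ are disjoint takes at least $c_0N$ bits of randomised communication. This holds even if they share at most one element.

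## 3 Eliciting Argumentative Ballots

### 3.1 Conceptualisation

**Definition 1 (Elicitation protocol).** The sets $V$ and $C$ and the number $k$ are public. In each of $r$ rounds, every voter sends a message that depends on her ballot, on public random bits and on all messages of earlier rounds. Given the public information, her possible messages form a prefix-free set. The chair computes the output from the messages and the random bits.

The *cost* is the largest total number of bits sent by one voter, over all profiles and random bits. The output must be correct with probability at least $2/3$ on every profile. ♣

The chair's questions and computation are free. Sending whole ballots takes one round and costs $m^2$.

**Definition 2 (Selection and verification).** Fix an axiom and $h$. In *selection*, the chair must output a winner set providing the axiom whenever one exists. Otherwise any output is correct. In *verification*, a winner set is public and the chair must decide whether it provides the axiom. ♣

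### 3.2 When approval sets suffice

Call $h$ *essentially robust* if $h(l)=(l,l)$ for every $l\ge2$.

**Proposition 1 (One round).** *A deterministic one-round protocol of cost $m$ finds a winner set that provides ArgJR with respect to every $h$, and ArgEJR-Spot with respect to every essentially robust $h$.*

In this protocol nobody reports an arrow.

### 3.3 Eliciting all collective approvals

A chair who knows $B^\forall_S$ for every group $S$ can solve selection and verification for every axiom and every $h$.

**Theorem 1 (General protocol).** *For $1\le r\le m$, a deterministic $r$-round protocol determines $B^\forall_S$ for all groups $S$ at cost $O(m^2\min\{1,2^n\log(2r)/r\})$.*

Ballots are *ordered* if there is a public enumeration $c_1,\dots,c_m$ such that every arrow $c_i\to c_j$ on every ballot has $i\le j$.

**Proposition 2 (Ordered ballots).** *For ordered ballots and $1\le r\le m$, the cost in Theorem 1 can be reduced to $O(m^2/r+2^nm)$.*

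With ordered ballots, all groups share the quadratic part of the cost. The next section shows that essentially no such sharing is possible in general.

## 4 Lower Bounds

### 4.1 Bounded rounds

**Theorem 2 (Selection).** *Let $0<\varepsilon<1$, let $l\ge2$ satisfy $h(l)\ne(l,l)$, and let $k=2l$. There is $c>0$ such that the following holds for all sufficiently large $n$ and $m$ and all $1\le r\le m^{1-\varepsilon}$. Every $r$-round selection protocol for ArgPJR, ArgEJR or ArgEJR-Spot with respect to $h$ has cost at least*
$$c\,m^2\min\{1,\;2^{(1-\varepsilon)n}/r\}.$$
*This holds even if the protocol need only provide ArgPJR, and only on profiles where some winner set provides ArgEJR-Spot.*

The thresholds for $n$ and $m$ depend only on $\varepsilon$ and $l$. Every $h$ falls under either Proposition 1 or Theorem 2.

**Theorem 3 (Verification).** *Let $0<\varepsilon<1$ and $k=1$. For every $h$ and each of the four axioms, verification obeys the bound of Theorem 2, for all sufficiently large $n$ and $m$ and all $1\le r\le m^{1-\varepsilon}$.*

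So both problems cost $\Theta(m^2)$ as long as $r\le\min\{2^n,m\}^{1-\varepsilon}$. In contrast, if $r=\lceil2^{(1+\varepsilon)n}\rceil\le m$, Theorem 1 gives cost $O(n2^{-\varepsilon n}m^2)$. The base $2$ is therefore exact.

### 4.2 Unlimited rounds

From now on, let $\nu=\min\{n,\log m\}$.

**Theorem 4 (Any number of rounds).** *For sufficiently large $n$ and $m$, every protocol for a problem in Theorem 2 or Theorem 3 has cost $\Omega(m2^\nu/\nu^{3/2})$.*

Theorem 1 with $r=m$ matches this up to a factor $O(\log^{5/2}m)$. In particular, once $n\ge\log m$, no amount of interaction saves more than a polylogarithmic factor.

### 4.3 The hard profiles

The lower bounds pass through two-party problems of the following form.

**Definition 3 (Task).** A *task* with $K$ parts and label set $T$ assigns to Alice's input $X$ and Bob's input $Y$ the *results* $\mathrm{res}_1,\dots,\mathrm{res}_K\in T\cup\{\bot\}$. An input is *good* if exactly one result lies in $T$. A protocol *$k$-solves* the task if, on each good input, with probability at least $2/3$ it publicly outputs a list of at most $k$ labels that contains this result. ♣

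**Definition 4 (Network).** A *network* is a directed graph, possibly cyclic, whose nodes are sources, OR nodes and AND nodes. Sources have no incoming arcs. When some sources are switched on, the nodes that are *on* form the least set that contains these sources, each OR node with a predecessor in the set, and each AND node with all its predecessors in the set.

A network *implements* a task if it has sources $1,\dots,K$ and nodes $o_t$ for $t\in T\cup\{\bot\}$ such that:

1. Each arc is fixed, determined by $X$, or determined by $Y$.
2. Arcs of the last two kinds end in OR nodes, and each AND node has a predecessor.
3. When source $\alpha$ alone is switched on, $o_t$ is on iff $t=\mathrm{res}_\alpha$. ♣

Lemma 2 turns a network into an election in which different groups switch on different sources. The next task makes each part both large and sequential.

**Definition 5 (Chain task).** The parameters are $K$, $L$, $w=2^s$ and $|T|$. Choose $b$ with $2|T|K\le2^b<4|T|K$, and regard $T$ as a subset of $\mathbb F_2^b$. Fix an $(s+b)\times w$ matrix $\Lambda$ over $\mathbb F_2$ in which every non-trivial combination of rows has at least $w/4$ ones.

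The set of *cells* is $U=[K]\times[2L]\times\mathbb F_2^s$. The $w$ cells $(\alpha,i,\cdot)$ form *layer* $i$ of *chain* $\alpha$. For each cell $u$, Alice holds $X_u\in\mathbb F_2^w$ and Bob holds $Y_u\in\mathbb F_2^w$. Write
$$Z_u=\Lambda(X_u\wedge Y_u)=(Z'_u,Z''_u)\in\mathbb F_2^s\times\mathbb F_2^b,$$
where $\wedge$ is bitwise. We call $Z'_u$ the *pointer* and $Z''_u$ the *payload* of $u$.

Chain $\alpha$ starts with $p_0=p_1=0$. For $i=1,\dots,2L$, it *visits* the cell $(\alpha,i,p_i)$ and sets
$$p_{i+1}=p_{i-1}+Z'_{(\alpha,i,p_i)}.$$
Its result is the sum of the visited payloads if that sum lies in $T$, and $\bot$ otherwise. ♣

Each step is a Feistel step, so it permutes the pairs $(p_{i-1},p_i)$. This matters because, with arbitrary pointers, paths from guessed starting points would merge with the true path and give shortcuts.

Giving each layer its own candidates would take about $KLw$ of them. Instead we assign $O(w)$ candidates to each *vertex* of a bipartite graph and store one layer on each *edge*. Each chain occupies an induced matching, so it never reads another chain's data (Lemma 3). The resulting lower bound is proportional to $m^2$ times the edge density of the graph.

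## 5 Conclusions

For elicitation, robust cohesion marks an exact boundary. If $h$ is essentially robust, ordinary approval sets suffice. For every other $h$, with large $n,m$ and a suitable constant $k$, some voter must in the worst case send a constant fraction of $m^2$ bits, unless the number of rounds exceeds $\min\{2^n,m\}^{1-\varepsilon}$. Verification is this costly for every $h$.

For $r\le m^{1-\varepsilon}$, our bounds differ by a factor $O(2^{\varepsilon n}\log 2r)$, which we have not removed. The hard profiles use self-attacks and cycles. Proposition 2 shows that a public order helps, and it would be useful to know which weaker restrictions also do.

## Appendix: Proofs

Theorems 2 and 3 use Lemmas 2, 3 and 5, and Theorem 4 uses Lemma 2. All lemmas are stated and proved in Section A3.

### A1 Proofs of Propositions

**Proof of Proposition 1.** Each voter sends $A_v=B^\forall_{\{v\}}$, and the chair takes $W$ from Fact 1.

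A group that is cohesive at level $1$ contains a $1$-witness $S$, and $|S|\ge n/k$. Since $B^\forall_S\ne\emptyset$, some candidate is unattacked in the pooled graph of $S$. Every member of $S$ approves this candidate. By Fact 1, some singleton subgroup approves a winner.

Now let $S$ be $(l,l,l)$-cohesive. Then $|S|\ge ln/k$, and all its singletons are $l$-eligible. Hence $|\bigcap_{v\in S}A_v|\ge l$. By Fact 1, some singleton subgroup approves $l$ winners. □

**Proof of Proposition 2.** Cut the order into at most $r$ blocks of at most $\lceil m/r\rceil$ candidates. In round 1, each voter sends her arrows inside blocks, using $O(m^2/r)$ bits.

In an ordered graph, a candidate is defeated iff it has an earlier accepted attacker. It is accepted iff it has no loop and all its attackers are defeated. So round 1 settles the first block for every group.

In round $j\ge2$, voter $v$ sends two bits for each group $S\ni v$ and each $c$ in block $j$. They concern the attackers of $c$ in $R_v$ that lie in earlier blocks: whether one of them is accepted for $S$, and whether all are defeated for $S$. This settles block $j$. These rounds cost at most $2^nm$ bits in total. □

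### A2 Proofs of Theorems

**Proof of Theorem 1.** Cost $m^2$ is always achievable. It therefore suffices, for $r\ge2$, to handle one group $S$ at cost $O((m^2/r)\log2r)$, since all groups can be handled in parallel.

Use $f=\lfloor r/2\rfloor$ phases, and let $d=\lceil m/f\rceil$. The chair keeps a set $A\subseteq B^\forall_S$ and the set $D$ of candidates that $A$ attacks in the pooled graph. Both start empty. For $v\in S$ and $c\in C$, the *in-list* and *out-list* consist of the attackers and targets of $c$ in $R_v$ that lie outside $D$. A phase runs as follows.

1. Each $v\in S$ sends those of her $2m$ lists that now have at most $d$ entries and have not been sent in an earlier phase.
2. Let $D'$ be the union of $D$ and all out-lists received for members of $A$. The chair adds $c$ to $A$ if every member of $S$ has sent an in-list for $c$ and all these lists lie in $D'$. The chair updates $D'$ and repeats until nothing changes.
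3. Each $v\in S$ sends the candidates outside $D$ that $A$ attacks in $R_v$. The chair adds them to $D$.

Step 2 adds only candidates that $A$ defends, so $A\subseteq B^\forall_S$ is preserved.

Since $f(d+1)>m$, there is a phase in which $D$ gains at most $d$ elements. At the start of that phase, every out-list of a member of the resulting $A$ consists of such new elements. These lists have therefore been sent, and $D'$ equals the new $D$. If $A$ defends $c$, the in-lists of $c$ also consist of new elements. So they have been sent and lie in $D'$, whence $c\in A$. Thus $A$ contains all it defends, and $A=B^\forall_S$.

Each list is sent at most once and takes $O(d\log(em/d))$ bits. This gives $O((m^2/r)\log2r)$ bits per voter.

It remains to count the names of the lists in step 1 and the sets in step 3. Each is a sequence of $f$ disjoint subsets of a universe of size at most $2m$. A subset of size $j$ takes $O(1+j\log(2em/j))$ bits. By concavity the total is $O(f+m\log2f)$, which is within the bound because $r\le m$. □

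**Proof of Theorems 2 and 3.** For Theorem 3, put $l=2$. Let $|T|=64l$, and let $\gamma$ be the constant of Lemma 2.

*The graph.* Put $J=\lfloor2^{(1-\varepsilon/2)\nu}\rfloor$. For large $\nu$, Fact 2 gives a graph on $J$ vertices made of $K$ induced matchings of size $\rho$, where $K\rho\ge J^2/4$ and $\rho\ge J^{1-\varepsilon/4}$. Consequently
$$\rho\ge2^{(1-\varepsilon)\nu},\qquad K\le J^{1+\varepsilon/4}\le2^{(1-\varepsilon/4)\nu}\le\gamma2^\nu/\nu^{3/2}.$$

Take its bipartite double cover, in which each edge $xy$ becomes the two edges $(x,0)(y,1)$ and $(y,0)(x,1)$. Each matching becomes an induced matching of size $2\rho$.

Let $H$ consist of $D=\lceil64r/\rho\rceil$ disjoint copies of this cover, and merge corresponding matchings. Then $H$ is made of $K$ induced matchings of size $2L$, where $L=D\rho\ge64r$. The number of vertices on each side is
$$M=DJ\le J+64rJ^{\varepsilon/4}\le65m^{1-\varepsilon/2}.$$

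*The task.* Let $w$ be the largest power of two not exceeding $c_1m/M$, for a small constant $c_1>0$. For large $m$ we have $w\ge m^{\varepsilon/3}$. By Lemma 3, a network with $O(Mw+K)$ nodes implements the chain task. The implied constant does not depend on $c_1$, and $K=o(m)$. We can therefore choose $c_1$ so that there are at most $\gamma m$ nodes.

*The bound.* By Lemma 2, an $r$-round protocol of cost $c^*$ yields a protocol that $2l$-solves the task with $2r$ messages and $O(c^*)$ bits. Lemma 5 gives
$$c^*=\Omega(w^2KL)=\Omega\!\left(\frac{m^2\,K\rho D}{D^2J^2}\right)=\Omega(m^2/D)=\Omega\big(m^2\min\{1,2^{(1-\varepsilon)\nu}/r\}\big).$$
If $\nu=n$, this is the claim. Otherwise $2^{(1-\varepsilon)\nu}=m^{1-\varepsilon}\ge r$, and the bound is $\Omega(m^2)$. □

**Proof of Theorem 4.** Take $l$ and $\gamma$ as above. Let $|T|=\lceil4l/c_0\rceil$ and $K=\lfloor\gamma2^\nu/\nu^{3/2}\rfloor$. Alice and Bob hold $K\times w$ Boolean matrices, whose columns are split into equal blocks indexed by $T$. Let $\mathrm{res}_\alpha$ be the first block in which their rows $\alpha$ share a one, or $\bot$ if there is none.

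We use the registers described before Lemma 3. Source $\alpha$ writes row $\alpha$ of each matrix into a register, and a circuit of size $O(w)$ computes the result. So we can take $w=\Theta(m)$ with at most $\gamma m$ nodes.

By Lemma 2, a protocol of cost $c^*$ yields a list of at most $2l$ blocks using $O(c^*)$ bits. Alice then sends her entries in these blocks, and Bob reports whether they contain a common one. This decides disjointness under the promise of Fact 4. Hence $O(c^*)+c_0Kw/2+1\ge c_0Kw$, and $c^*=\Omega(Km)$. □

### A3 Claims and Proofs of Auxiliary Lemmas

**Lemma 1 (Networks as attack graphs).** *Take an attack graph, and a network whose sources are candidates of that graph and have arcs only to OR nodes. For every other node $x$, add a candidate $x$, a self-attacking candidate $\bar x$, and these attacks:*

- *for an OR node, $\bar x\to x$, and $y\to\bar x$ for each predecessor $y$;*
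- *for an AND node, $x\to\bar x$, and $\bar y\to x$ for each predecessor $y$.*

*Then the original candidates keep their status. A node is accepted iff it is on when the accepted sources are switched on.*

**Proof.** No original candidate gains an attacker, which gives the first claim.

No $\bar x$ is accepted, and for both kinds of node $\bar x$ is defeated iff $x$ is accepted. So an OR node is accepted iff some predecessor is, and an AND node iff all its predecessors are. Hence every node that is on is accepted.

For the converse, use induction on the grounded iteration. An OR node enters only after one of its predecessors. An AND node enters only after $\bar y$ has been defeated for each predecessor $y$. In that case either $y$ has entered, or $y$ is an OR node with a predecessor that has entered. Either way $y$ is on. □

**Lemma 2 (From tasks to elections).** *Let $l\ge2$ and $k=2l$. There is $\gamma>0$ such that the following holds for each fixed $T$ and all sufficiently large $n$ and $m$. Let a task with $K\le\gamma2^\nu/\nu^{3/2}$ parts be implemented by a network with at most $\gamma m$ nodes. Suppose that an $r$-round protocol of cost $c$ does one of the following.*

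*(a) With $k$ seats and some $h$ with $h(l)\ne(l,l)$, it provides ArgPJR whenever ArgEJR-Spot can be provided.*

*(b) With one seat and some $h$, it verifies one of the four axioms.*

*Then the task can be $k$-solved with $O(c)$ bits and $2r$ alternating prefix-free messages, Alice's first.*

**Proof.** We begin with (a). In *Case I*, $h_2(l)<l$. In *Case II*, $h_2(l)=l$, and so $h_1(l)<l$.

*Voters.* Let $N$ be the largest integer with $N\le\nu-4k-4$ and $N\equiv n-2\pmod{2k}$. Then $n=2k+2+N+2ku$ for an integer $u\ge1$. Partition the voters into *teams* of four classes.

| Class | Number of teams | Team size | Quota |
|---|---|---|---|
| leaders | $k+1$ | $1$ | $1$ |
| partners | $k+1$ | $1$ | $1$ |
| address voters | $N$ | $1$ | $g$ |
| ballast | $2k$ | $u$ | $k$ |

Here $g=\lceil N/2\rceil+k$ in Case I, and $g$ is one less in Case II.

The *type* of a group is the set of teams that it meets. A non-empty type is *licensed* if its number of teams in each class is at most the quota and, in Case I, it contains a leader. It is *full* if it meets every quota exactly. The teams of a full type contain $2+g+ku$ voters in total. This number is $\lceil n/2\rceil+1$ in Case I and $\lceil n/2\rceil$ in Case II.

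*Colouring.* We colour the $g$-sets of address voters with $[K]$ so that, for every set $E$ of at most $k$ address voters, each colour appears on a $g$-set disjoint from $E$.

Such a colouring exists. We have $\binom{N-k}{g}=\Omega(2^\nu/\sqrt\nu)$, so $\binom{N-k}{g}\ge2NK$ if $\gamma$ is small. A uniformly random colouring then fails with probability at most $K2^Ne^{-2N}<1$. A full type inherits the colour of its address voters.

*Ballots.* Every voter draws each of the following arrows, unless we say otherwise.

- The candidates $e_1,\dots,e_{l-1}$ are unattacked.
- Each team $P$ has a self-attacking candidate $\bar P$. The arrow $e_1\to\bar P$ is drawn only by the members of $P$.
- Each licensed type $\tau$ has a *selector* $s_\tau$, attacked by $\bar P$ for each $P\in\tau$. The loop on $s_\tau$ is drawn only by voters whose team is not in $\tau$.

A group defeats $\bar P$ iff it meets $P$. So it approves $s_\tau$ iff its type is $\tau$. Using Lemma 1, attach the following network, with the selectors as sources.

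- Each leader $v$ has a node $d_v$, which is the OR of the selectors whose types contain $v$.
- Each leader $v$ has a copy of the task's network. Source $\alpha$ of this copy becomes the OR of the selectors of full types with leader $v$ and colour $\alpha$.
- Each $t\in T$ has a node $z_t$, which is the OR of $o_t$ and $o_\bot$ over all copies.

The arrows determined by $X$ are drawn only by the leaders, and those determined by $Y$ only by the partners. Each of these voters draws them in all copies.

There are at most $\nu-2$ teams, hence at most $m/4$ selectors. If $\gamma\le1/(4k+4)$, we have used at most $3m/4+O(\log m)$ candidates. Add isolated self-attackers to reach $m$.

*Approvals.* If the former sources of a copy are all off, the whole copy is off, by condition 2 of Definition 4. A group of full type contains a leader and a partner, so its pooled graph has all the arcs of every copy. Lemma 1 now gives:

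1. A group of unlicensed type approves exactly $e_1,\dots,e_{l-1}$. A group of licensed type also approves its selector. So a group is $l$-eligible iff its type is licensed.
2. A group approves $z_t$ iff its type is full and its colour $\alpha$ has $\mathrm{res}_\alpha\in\{t,\bot\}$.
3. For each candidate other than the $e_i$ and the $z_t$, some team is met by every group that approves it. For $s_\tau$, take any team in $\tau$. For $d_v$ and the nodes of copy $v$, take the leader $v$. The remaining candidates are never approved.

*Witnesses.* A group $S$ of licensed type has $2^{|S|-1}$ subgroups that are $l$-eligible in Case I, and $2^{|S|}-1$ in Case II. The threshold at level $l$ is $2^{n/2}-1$. Hence the $l$-witnesses are exactly the unions of all teams of a full type.

A witness at a higher level would have at least $n/2+n/k>\lceil n/2\rceil+1$ members, so its type would be unlicensed. By item 1, there is no such witness.

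*A solution exists.* Let the input be good, with $\mathrm{res}_\alpha=t\in T$. Take any winner set containing $e_1,\dots,e_{l-1}$ and $z_t$. Every group approves $l-1$ winners. By item 2, every $l$-witness approves $l$ winners. So this set provides ArgEJR-Spot.

*Every solution contains $z_t$.* Suppose that $z_t\notin W$. For each member of $W$ covered by item 3, mark the corresponding team. At most $k$ teams are marked. By the table and the colouring, some full type of colour $\alpha$ has no marked team. Let $S$ be the union of its teams and $v$ its leader. Then $S$ is an $l$-witness.

In Case I, every $l$-eligible subgroup of $S$ approves $e_1,\dots,e_{l-1}$ and $d_v$, so $S$ is $(l,l,l-1)$-cohesive. In Case II, every subgroup is $l$-eligible, so $S$ is $(l,l-1,l)$-cohesive. In both cases $S$ is $(l,h_1(l),h_2(l))$-cohesive.

A subgroup of $S$ of full type has the same type as $S$. By items 2 and 3, subgroups of $S$ therefore approve no winners other than the $e_i$. Hence $W$ violates ArgPJR.

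*Simulation.* In each round, Alice sends the messages of the $k+1$ leaders and Bob sends those of the $k+1$ partners. All other ballots are fixed, so both players can compute the remaining messages and the chair's output $W$. They output $\{t:z_t\in W\}$. This $k$-solves the task with at most $2(k+1)c$ bits.

*Part (b).* Use the ballots of Case I, but with one seat. Every group approves $e_1$, so $V$ is $(1,1,1)$-cohesive. The size requirement excludes every other group and every higher level. Thus, for every $h$ and each axiom, a single winner provides the axiom iff some group approves it.

Take as winner the node $o_t$ of the first copy. Since every colour occurs, some group approves it iff some result equals $t$. Simulate verification for all $t\in T$ in parallel, repeating each run $O(\log|T|)$ times and taking majorities. On a good input this identifies the label with probability at least $2/3$. □

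**Registers.** To simulate Boolean circuits in a network, represent each bit by two nodes, one for each value. A *register* is a tuple of such pairs. It *holds* a string if exactly the corresponding nodes are on, and it is *blank* if none is on. A node *writes* a string into a register of OR nodes by having arcs to the corresponding nodes.

Each Boolean gate of fan-in two takes $O(1)$ nodes, and gives the right value when its inputs hold values. Constants are written by a node that is the OR of all sources.

**Standing assumptions for Lemmas 3–5.** Fix $\delta>0$ and $k$. Consider the chain task with $|T|=32k$, with $K,L\le m$, and with $m^\delta\le w\le m$, where $m$ is sufficiently large. Implied constants depend only on $\delta$ and $k$.

Then $s+b=O(\log m)$ and $b=O(s)$. The matrix $\Lambda$ exists: by Hoeffding's inequality, a random matrix fails with probability at most $2^{s+b}e^{-w/8}<1$.

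**Lemma 3 (Packing the chains).** *Let $H$ be a bipartite graph with $M\le m$ vertices on each side that is an edge-disjoint union of $K$ induced matchings of size $2L$. Then a network with $O(Mw+K)$ nodes implements the chain task.*

**Proof.** First, multiplication by $\Lambda$ has a circuit of size $O(w)$, by the method of Lupanov (1956). Split the rows into $O(1)$ blocks of at most $s$ rows. For one block, add together the input bits whose columns agree, using at most $w$ gates. It remains to compute $\sum_{p\in\mathbb F_2^s}y_p\,p$ from the resulting bits $y_p$. The first coordinate takes at most $2^{s-1}$ gates. Another $2^{s-1}$ gates merge the pairs of bits whose indices differ only in that coordinate, and we recurse. This uses at most $2w$ further gates.

A *state* consists of two consecutive values $p_{i-1},p_i$ and a partial sum of payloads. List the edges of matching $\alpha$ as $a_{\alpha,i}a'_{\alpha,i}$ for $i\in[2L]$, with $a_{\alpha,i}$ on the left. The network has the following parts.

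*Left vertices.* Each left vertex $a$ has one state register, which serves as both its input and its output register. For each $p\in\mathbb F_2^s$, an AND node $(a,p)$ tests whether the second component of this state is $p$.

*Right vertices.* Each right vertex has an input state register and two $w$-bit *data registers* of OR nodes. From a state $(p,p',\sigma)$ and data $x,y$, a circuit computes $(z',z'')=\Lambda(x\wedge y)$. It puts $(p',p+z',\sigma+z'')$ into an output register.

*Private arcs.* For each cell $u=(\alpha,i,p)$, the node $(a_{\alpha,i},p)$ writes $X_u$ and $Y_u$ into the two data registers of $a'_{\alpha,i}$.

*Ends.* A start register holds the zero state. An end register feeds a circuit that computes the nodes $o_t$ from the payload sum.

*Router.* When source $\alpha$ is on, the router copies each output register to the next input register along the route
$$\text{start},\ a_{\alpha,1},\ a'_{\alpha,1},\ a_{\alpha,2},\ a'_{\alpha,2},\ \dots,\ a'_{\alpha,2L},\ \text{end}.$$
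It leaves all other input registers blank.

To build it, pad the number of registers to a power of two, extend each of these $K$ partial injections to a permutation, and apply Fact 3. Each switch has two control nodes. One is the OR of the sources that set it straight, and the other is the OR of those that set it crossed. Each outgoing node of a switch is an OR of two ANDs, each of which combines a control node with an incoming node. Finally, each node of a destination register is ANDed with the OR of the sources whose routes use that destination.

The router has $O(M\log^2m)$ nodes, so the whole network has $O(Mw+K)$. Conditions 1 and 2 of Definition 4 hold by construction.

For condition 3, switch on source $\alpha$ alone. Left vertices off the route have blank registers, so they write nothing. Since the matching is induced, $a_{\alpha,i}$ is the only neighbour of $a'_{\alpha,i}$ on the route. So the data registers of $a'_{\alpha,i}$ receive only what $a_{\alpha,i}$ writes. Right vertices off the route may receive conflicting data, but the router discards their outputs.

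By induction on $i$, the register of $a_{\alpha,i}$ holds the state of chain $\alpha$ before step $i$. Hence the end register holds the final state, and the outputs give $\mathrm{res}_\alpha$. □

For $Q\subseteq U$, call a random input $X$ *dense off $Q$* if $\Pr[X_I=\xi]\le2^{-15w|I|/16}$ for all $I\subseteq U\setminus Q$ and all $\xi$.

**Lemma 4 (Dense inputs).** *Let $X$ and $Y$ be independent and dense off $Q$. Then $(X,Z_{U\setminus Q})$ is within total variation distance $\eta=2^{-\Omega(w)}$ of $X$ paired with an independent uniform string. The same holds with $Y$ in place of $X$.*

**Proof.** Let $\chi$ be a non-trivial character of $(\mathbb F_2^{s+b})^{U\setminus Q}$, and let $I$ be the set of cells on which it depends. By the choice of $\Lambda$, we have $\chi(Z)=(-1)^{\langle X_G,Y_G\rangle}$ for a set $G$ of at least $w|I|/4$ bit positions inside these cells.

By density, every value of $X_G$ or $Y_G$ has probability at most $\pi=2^{-|G|+w|I|/16}$. Parseval's identity gives
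$$\mathbb E_X\big[(\mathbb E_Y\chi(Z))^2\big]\le\pi\sum_x\big(\mathbb E_Y(-1)^{\langle x,Y_G\rangle}\big)^2=\pi2^{|G|}\sum_y\Pr[Y_G=y]^2\le\pi^22^{|G|}\le2^{-w|I|/8}.$$

The sum over all non-trivial $\chi$ is at most $(1+2^{s+b-w/8})^{|U|}-1=2^{-\Omega(w)}$. By Cauchy–Schwarz, Parseval and Jensen, the total variation distance is at most the square root of this sum. □

**Lemma 5 (Hardness of the chains).** *If $L\ge64r$, every protocol that $k$-solves the chain task with $2r$ alternating prefix-free messages, Alice's first, uses at least $w^2KL/400$ bits.*

**Proof.** *Proof strategy.* We extend the protocol so that the players effectively know only a small set of cells. We then show that few chains can be followed to the end inside this set, while the results of the others remain unpredictable.

Let the protocol use $c$ bits, and draw $X$ and $Y$ uniformly. Put $q=|T|/2^b$, so that $1/4\le Kq\le1/2$. If $Z$ were uniform, the $K$ payload sums would be independent and uniform. The input would then be good with probability $Kq(1-q)^{K-1}\ge Kq(1-Kq)\ge3/16$.

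Apply Lemma 4 with $Q=\emptyset$, and fix the random bits by averaging. We obtain a deterministic protocol with
$$\Pr[\text{the list contains the result of some chain}]\ge1/8-\eta.\tag{1}$$

*Step 1: extending the protocol.* We maintain a set $Q$ of *touched* cells, initially empty. Given the transcript, the inputs are independent and uniform on sets $\mathcal X$ and $\mathcal Y$. On her turn, Alice does the following, and $\mathcal X$ shrinks accordingly. Bob's turns are symmetric.

1. She sends her original message.
2. She reveals $X_Q$.
3. She announces which part contains $X$ in the following partition of $\mathcal X$. While the remainder $\mathcal X'$ is non-empty, choose a maximal $I\subseteq U\setminus Q$, possibly empty, such that some value $\xi$ is taken by $x_I$ on at least a $2^{-15w|I|/16}$ fraction of $\mathcal X'$. Split off $\{x\in\mathcal X':x_I=\xi\}$ as the next part.

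The set $I$ of the announced part is added to $Q$. By maximality, that part is dense off the new $Q$. Enlarging $Q$ preserves the density of $Y$. So between turns both inputs are dense off $Q$, and the last speaker's input is fixed on $Q$.

*Step 2: few cells are touched.* Let $Q_A$ be the set of cells on which Alice has disclosed her input, and put
$$\Delta_A=w|U\setminus Q_A|-\log|\mathcal X|.$$
This quantity starts at $0$ and is never negative. We bound its change in each of her three actions.

Action 1 increases it in expectation by the entropy of the message, which is at most its expected length. Action 2 does not increase it in expectation, since each newly revealed cell has entropy at most $w$.

In action 3, suppose that the announced part was split off when a fraction $\theta$ of $\mathcal X$ remained. Then $\Delta_A$ increases by at most $\log(1/\theta)-w|I|/16$. Moreover,
$$\mathbb E\log(1/\theta)\le\int_0^1\log(1/t)\,dt<2.$$

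Summing over the $2r$ turns of both players, the final set $Q^*$ of touched cells satisfies
$$\mathbb E|Q^*|\le16(c+4r)/w.\tag{2}$$

*Step 3: the ideal experiment.* Condition on the transcript before a turn, say Alice's. Since $Y_Q$ is fixed, both $Z_Q$ and the set $I$ that she is about to touch are functions of $X$. In the *ideal experiment* for this turn, we replace $Z_{U\setminus Q}$ by a uniform string independent of $X$.

By Lemma 4, this changes the probability of any event determined by $(X,Z)$ by at most $\eta$. We use this replacement polynomially many times in $m$, so all these errors sum to $o(1)$.

*Step 4: few chains are exhausted.* *Stage* $j\in[L]$ of a chain consists of its layers $2j-1$ and $2j$. A stage is *clean* if both its visited cells are untouched and at most half of the cells of layer $2j$ are touched. All stages start clean, and a stage that stops being clean never becomes clean again. A chain is *exhausted* if it has no clean stage.

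A cell touched in some turn is *lucky* if it is visited and, just before that turn, its chain had a clean stage earlier than the cell's own stage. We claim that, in the ideal experiment and for fixed $X$, each cell of $I$ is lucky with probability at most $2/w$.

Condition on $j$ being the first clean stage of the chain, and on the pointers in all its layers other than $2j-1$ and $2j$. This fixes $p_{2j-2}$ and $p_{2j-1}$. The cell visited in layer $2j-1$ is untouched, so $p_{2j}$ is uniform over the untouched positions of layer $2j$. There are at least $w/2$ of these. Given $p_{2j}$, the value $p_{2j+1}$ is uniform.

Hence each value of $(p_{2j},p_{2j+1})$ has probability at most $2/w^2$. Each later layer applies a fixed bijection to this pair. So for $i>2j$, each value of $p_i$ has probability at most $2/w$. This proves the claim.

When a stage stops being clean, one of the following holds.

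- It was the first clean stage of its chain. This happens at most $K$ times per turn.
- It contains a lucky cell. The expected number of lucky cells is at most $2\,\mathbb E|Q^*|/w+o(1)$.
- More than half of its second layer has become touched. This happens at most $2|Q^*|/w$ times.

Each exhausted chain has lost $L$ stages. So the final number $\Xi$ of exhausted chains satisfies
$$L\cdot\mathbb E\,\Xi\le2rK+4\,\mathbb E|Q^*|/w+o(1).\tag{3}$$

*Step 5: the results are unpredictable.* Consider the ideal experiment for a turn, and fix the speaker's input and all pointers. This determines the visited cells and which chains become exhausted in the turn.

Such a chain had a clean stage before the turn, so it visits a cell that was then untouched. That cell's payload is uniform and independent of all the others. Hence the chain's result lies in $T$ with probability $q$. Summing over turns and chains, the probability that some exhausted chain has its result in $T$ is at most $q\,\mathbb E\,\Xi+o(1)$.

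After the last turn, which is Bob's, the list is fixed by the transcript. Apply the ideal experiment once more, as though Alice were to speak. For fixed $X$ and pointers, a chain that is not exhausted has a uniform payload sum. So the probability that some such chain has its result in the list is at most $Kk2^{-b}+o(1)\le1/64+o(1)$.

Combine these two bounds with (1), (2), (3) and $q\le1/(2K)$. We get
$$\frac18\le\frac1{64}+\frac rL+\frac{32(c+4r)}{w^2KL}+o(1)\le\frac1{32}+\frac{32c}{w^2KL}+o(1).$$
Therefore $c\ge(3/1024-o(1))\,w^2KL\ge w^2KL/400$ for large $m$. □
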